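# A Short Proof of the Optimal Guarantees for Variational Rényi Privacy Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity of auditing Rényi differential privacy (RDP) with the Donsker–Varadhan (DV) objective. Kim, Varshney and Alabi showed that, for bounded Lipschitz critics with $d$ parameters, accuracy $\varepsilon$ takes order $d/\varepsilon^2$ samples, up to logarithms. Their minimax lower bound combines a balanced Gilbert–Varshamov code, a decoder, Kullback–Leibler estimates and Fano's inequality. We derive it from the variance of an average of independent random variables. The proof has explicit constants and works in every dimension. It also shows that the single number reported by the auditor is already this hard to estimate. For completeness, we give a short proof of the matching confidence interval, with a smaller constant.

## 1 Introduction

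Private learning algorithms often state their guarantees in terms of RDP [11], which bounds a Rényi divergence between the outputs on neighboring datasets. A black-box auditor can test such a claim by sampling both output distributions and maximizing the DV objective over a class of critics. Each sample may cost a full training run, so one must ask: *how many samples does an audit with a $d$-parameter critic need?*

Kim, Varshney and Alabi [8] give a confidence interval that reaches accuracy $\varepsilon$ with $\widetilde O(d/\varepsilon^2)$ samples (their Theorem 3.2). Their optimality theorem (Theorem 3.3) states that every estimator of the objective needs $\Omega(d/\varepsilon^2)$ samples. That theorem is our main subject.

**The existing argument.** The proof in [8] has nine steps. It builds an exponentially large code of balanced sign vectors and attaches a critic and a distribution to each codeword. It then evaluates every critic under every distribution, in terms of correlations between codewords. An accurate estimator yields a decoder, which is ruled out by pairwise Kullback–Leibler bounds and Fano's inequality.

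**Our approach: one coin per critic.** The unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $1/2$. On such a set every bounded function is Lipschitz, so each critic may simply read its own independent coin. Biasing one coin by $t$ raises the maximum of the objective by order $t$. If the biased coin is chosen at random, the likelihood ratio is an average of at least $2^d$ independent variables. Its variance is at most $e^{nt^2}/2^d$, so the bias cannot be reliably detected until $nt^2$ is of order $d$.

**This paper makes three contributions.** (i) We prove the full minimax theorem of [8] from a volume comparison, one derivative and one variance (Theorem 3.2). No coding bound or information inequality is used. (ii) The same proof covers the *maximum* of the objective, which is the target of the confidence interval. The lower bound in [8] concerns only estimation of the entire objective function. (iii) We reprove the confidence interval with an explicit constant (Theorem 3.1), and identify three qualifications that its printed form requires (Remark A.1).

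### 1.1 Related Work

Neural estimation of divergences through variational formulas was developed by Belghazi et al. [3] for mutual information and by Birrell et al. [4] for Rényi divergence. Kong et al. [9] used the Rényi formula for privacy auditing, with a one-sided finite-sample bound for a fixed critic. Sreekumar and Kato [14] obtained deviation inequalities and auditing guarantees for neural Rényi estimators from empirical process theory. Ji and Liang [7] proved minimax lower bounds of order $n^{-1/2}$ for the related neural net distance. The closest work is [8], which contains the only earlier proof we know of the $d/\varepsilon^2$ lower bound for this problem.

Our tools are classical. Testing one distribution against a mixture goes back to Le Cam [10]. Our variance calculation is the coin version of the disjoint-sets example of Addario-Berry et al. [1, Proposition 3.2 and Section 4.1], who credit the underlying bound to Arias-Castro et al. [2]. Product distributions with one biased coordinate also appear in Shamir's hide-and-seek problem [13]. What we add is the observation that this model fits inside a bounded Lipschitz critic class, where it gives the theorem directly.

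For the confidence interval we keep the covering argument of [3, 8]. We combine it with a square-root tail bound of the type introduced by Okamoto [12].

## 2 Preliminaries and Background

### 2.1 The Variational Objective

Throughout, $\alpha\in(0,\infty)\setminus\{1\}$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a probability measure $\mu$ on $\Omega$, a bounded measurable function $T$, and $s\ne0$, put
$$
\Lambda_s(\mu,T)=\frac1s\log \mathbb E_\mu\, e^{sT}.
$$

**Definition 2.1 (Critic class).** Let $\Theta\subset\mathbb R^d$ be nonempty. Measurable functions $\{T_\theta:\Omega\to\mathbb R\}_{\theta\in\Theta}$ form a *$(K,M,L)$ critic class* if, for all $\theta,\theta'\in\Theta$ and $z\in\Omega$,
$$
\|\theta\|\le K,\qquad |T_\theta(z)|\le M,\qquad |T_\theta(z)-T_{\theta'}(z)|\le L\|\theta-\theta'\|.
$$

**Definition 2.2 (DV Rényi objective).** For distributions $P,Q$ on $\Omega$, set
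$$
V_{P,Q}(\theta)=\Lambda_{\alpha-1}(Q,T_\theta)-\Lambda_\alpha(P,T_\theta),
\qquad
R^\Theta_\alpha(Q\|P)=\sup_{\theta\in\Theta}V_{P,Q}(\theta).
$$

By the variational formula of [4], $\alpha R_\alpha^\Theta(Q\|P)$ is a lower bound on the Rényi divergence $D_\alpha(Q\|P)$. This explains its role in auditing, but our proofs do not use it.

### 2.2 Statistical Estimation

The auditor observes independent samples $X_1,\dots,X_n\sim Q$ and $Y_1,\dots,Y_n\sim P$. An *estimator* is any measurable function of these samples and, optionally, an independent random seed. With $Q_n$ and $P_n$ denoting the empirical measures, the plug-in estimators are
$$
\widehat V_n=V_{P_n,Q_n},\qquad \widehat R_n=\sup_{\theta\in\Theta}\widehat V_n(\theta).
$$
We pass between the objective and its supremum using
$$
|\sup f-\sup g|\le\sup|f-g|, \tag{1}
$$
which holds for all bounded functions $f,g$.

## 3 Theoretical Results

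We first state the accuracy that the plug-in estimator achieves.

**Theorem 3.1 (Confidence interval and consistency; proof in Appendix A.1).** *Fix a $(K,M,L)$ critic class and distributions $P,Q$, and let*
$$
B=\frac{2e^{|\alpha-1|M}}{|\alpha-1|}+\frac{2e^{\alpha M}}{\alpha}.
$$
*For every $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\big|\widehat R_n-R_\alpha^\Theta(Q\|P)\big|
\le\sup_{\theta\in\Theta}\big|\widehat V_n(\theta)-V_{P,Q}(\theta)\big|
\le B\sqrt{\frac{d\log(1+2K/\eta)+\log(4/\delta)}{n}}+4L\eta. \tag{2}
$$
*Moreover, $\widehat R_n\to R^\Theta_\alpha(Q\|P)$ almost surely.*

For fixed $\alpha,K,M,L,\delta$, taking $\eta$ proportional to $\varepsilon$ shows that $O(d\log(1/\varepsilon)/\varepsilon^2)$ samples suffice. The main theorem says that only the logarithm could be improved.

**Theorem 3.2 (Minimax lower bound; proof in Appendix A.2).** *Fix $\alpha\in(0,\infty)\setminus\{1\}$ and let $\kappa=\tanh(\alpha-1)/(\alpha-1)>0$. For every $d\ge1$ there are a finite set $\Omega$, a $(1,1,4)$ critic class with $\Theta\subset\mathbb R^d$, and a family $\mathcal P_d$ of pairs $(P,Q)$ sharing the same $P$, with the following property. Whenever*
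$$
0<\varepsilon\le\frac\kappa4
\qquad\text{and}\qquad
n\le\frac{\kappa^2}{32}\cdot\frac d{\varepsilon^2},
$$
*every real-valued estimator $S$ satisfies*
$$
\sup_{(P,Q)\in\mathcal P_d}\ \Pr\nolimits_{P,Q}\Big[\,\big|S-R^\Theta_\alpha(Q\|P)\big|\ge\varepsilon\Big]\ge\frac14, \tag{3}
$$
*and every function-valued estimator $\widetilde V:\Theta\to\mathbb R$ satisfies*
$$
\sup_{(P,Q)\in\mathcal P_d}\ \Pr\nolimits_{P,Q}\Big[\,\sup_{\theta\in\Theta}\big|\widetilde V(\theta)-V_{P,Q}(\theta)\big|\ge\varepsilon\Big]\ge\frac14. \tag{4}
$$

Statement (4) is Theorem 3.3 of [8], with $c=\kappa^2/32$, $c_0=4$ and $c_1=\kappa/4$, and without the requirement that $d$ be large. It implies that a distribution-free confidence band of half-width below $\varepsilon$ and coverage above $3/4$ needs $\Omega(d/\varepsilon^2)$ samples. Statement (3) gives the same conclusion for a confidence interval for $R_\alpha^\Theta$ alone. A single family $\mathcal P_d$ serves for all $\varepsilon$ and $n$.

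## 4 Conclusion

The $d/\varepsilon^2$ cost of estimating the DV objective is already present in the task of detecting one biased coin among $2^d$. This gives an elementary proof of the minimax theorem and extends it to the value that an auditor reports.

As in [8], the result concerns a worst-case critic class and the class-restricted objective. The theorem allows any sample space, and we use that freedom: ours has at least $2^{2^d}$ points, whereas the one in [8] has $d$. Neither construction determines the sample complexity for a prescribed network architecture, which is a natural next question.

## Appendix A: Proofs and Further Remarks

The two proofs are independent. The first uses the Chernoff–Hoeffding bound, stated below. The second relies on no cited result.

### A.1 The Confidence Interval

*Proof of Theorem 3.1.*

**Step 1: A square-root tail bound.** Let $\hat p$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p\in(0,1)$, and write
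$$
\mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$
The Chernoff–Hoeffding bound ([5]; [6, Theorem 1]) states that $e^{-n\,\mathrm{kl}(q\|p)}$ bounds $\Pr[\hat p\ge q]$ for $q\in[p,1]$, and bounds $\Pr[\hat p\le q]$ for $q\in[0,p]$.

From $\log w\le w-1$ with $w=\sqrt{z/y}$ we get $y\log(y/z)\ge(\sqrt y-\sqrt z)^2+y-z$. Applying this to both terms gives $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hence, for $x>0$,
$$
\Pr\big[\,|\sqrt{\hat p}-\sqrt p\,|\ge x\big]\le2e^{-nx^2}. \tag{5}
$$
This also holds trivially when $p\in\{0,1\}$.

**Step 2: One critic.** Let $|T|\le M$ and $s\neq0$, and let $\mu_n$ be the empirical measure of $n$ samples from $\mu$. Apply (5) to $e^{sT-|s|M}$, which takes values in $[e^{-2|s|M},1]$. Both $\sqrt p$ and $\sqrt{\hat p}$ are at least $e^{-|s|M}$. So, with probability at least $1-2e^{-nx^2}$,
$$
|\Lambda_s(\mu_n,T)-\Lambda_s(\mu,T)|
=\frac2{|s|}\big|\log\sqrt{\hat p}-\log\sqrt p\,\big|
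\le\frac{2e^{|s|M}}{|s|}\,x.
$$
Taking $(\mu,s)=(Q,\alpha-1)$ and $(P,\alpha)$ shows that, for each fixed $\theta$,
$$
\Pr\big[\,|\widehat V_n(\theta)-V_{P,Q}(\theta)|>Bx\big]\le4e^{-nx^2}.
$$

**Step 3: All critics.** Take a maximal $\eta$-separated subset of $\Theta$. It is an $\eta$-net. It has at most $(1+2K/\eta)^d$ points, because the open balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $K+\eta/2$. Let $x$ be the square root in (2). By a union bound, with probability at least $1-\delta$ the error is at most $Bx$ on the whole net.

The map $T\mapsto\Lambda_s(\mu,T)$ is nondecreasing and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. Thus $\widehat V_n-V_{P,Q}$ is $4L$-Lipschitz in $\theta$. Together with (1), this proves (2).

Almost sure convergence follows from the Borel–Cantelli lemma, with $\eta=n^{-1/2}$ and $\delta=n^{-2}$. $\qquad\blacksquare$

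**Remark A.1 (Comparison with Theorem 3.2 of [8]).** For $\eta\le K/2$ we have $1+2K/\eta\le(K/\eta)^3$ and $4\le(K/\eta)^{2d}$. The radius in (2) is then at most
$$
C\left(\sqrt{\frac{d\log(K/\eta)+\log(1/\delta)}n}+\eta\right),
\qquad C=\max\{\sqrt5\,B,\ 4L\},
$$
which is the form used in [8]. If $\alpha\ge1/3$, which includes every RDP order, then $|\alpha-1|\le2\alpha$. For fixed $\alpha$ and $L$ we therefore recover the estimate stated there,
$$
C=O\big(e^{2\alpha M}\max\{|\alpha-1|^{-1},\alpha^{-1}\}\big).
$$
For $\alpha>1$, our bound replaces $e^{2\alpha M}$ by $e^{\alpha M}$.

The qualifications involving $\eta$, $L$ and $\alpha$ are not printed in [8], but none can simply be dropped.

1. *Some upper limit on $\eta$ is needed.* For large $\eta$, the expression under the printed square root is negative.

2. *The radius must depend on $L$.* Run the proof in Appendix A.2 with $t=1$ and with $\Theta$ any set of $2^n$ points of $[-1,1]$. Then $d=K=M=1$, the class is Lipschitz with some constant, and the variance in (7) is still at most $1$. So for every $n$, some instance has error at least $\kappa/4$ with probability at least $1/4$.

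3. *The factor $e^{2\alpha M}$ is too small when $\alpha<1/3$.* Take the single critic $T(z)=z$ on $\{-M,M\}$, where $e^{2(1-\alpha)M}=4n$. Let $P$ be a point mass and let $Q(-M)=1/(2n)$. With probability at least $1/2$ every $X_i$ equals $M$, and the error is then $(1-\alpha)^{-1}\log(3-\frac1{2n})\ge\log2$. The printed radius, with $d=K=1$, $\eta=n^{-1/2}$ and $\delta=1/4$, is $O(n^{\alpha/(1-\alpha)-1/2}\sqrt{\log n})$, which tends to $0$.

### A.2 The Minimax Lower Bound

*Proof of Theorem 3.2.*

**Step 1: One coin per critic.** Let $\Theta$ be a maximal subset of the closed unit ball of $\mathbb R^d$ with pairwise distances at least $1/2$. It is finite by compactness. By maximality, the balls of radius $1/2$ around its points cover the unit ball. Comparing volumes gives $|\Theta|\ge2^d$. Set
$$
\Omega=\{-1,1\}^\Theta,\qquad T_\theta(z)=z_\theta .
$$
For $\theta\ne\theta'$ we have $|z_\theta-z_{\theta'}|\le2\le4\|\theta-\theta'\|$, so this is a $(1,1,4)$ critic class.

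Let $P$ be uniform on $\Omega$, and define
$$
Q_{u,t}(z)=\frac{1+tz_u}{|\Omega|},\qquad
\mathcal P_d=\{(P,Q_{u,t}):u\in\Theta,\ 0\le t\le1\}.
$$
Under $Q_{u,t}$, coordinate $u$ has mean $t$ and all other coordinates have mean $0$. Also $Q_{u,0}=P$.

**Step 2: A biased coin raises the maximum.** Write $a=\alpha-1$. A random sign $\xi$ with mean $t$ satisfies $\mathbb Ee^{a\xi}=\cosh a+t\sinh a$. Hence $V_{P,Q_{u,t}}(\theta)$ equals $F(t)$ at $\theta=u$ and $F(0)$ elsewhere, where
$$
F(t)=\frac1a\log(\cosh a+t\sinh a)-\frac1\alpha\log\cosh\alpha .
$$
On $[0,1]$ we have $F'(t)=\kappa/(1+t\tanh a)\ge\kappa/2$.

Now fix $t=4\varepsilon/\kappa$. The hypotheses on $\varepsilon$ and $n$ say that $0<t\le1$ and $nt^2\le d/2$. For every $u\in\Theta$,
$$
R^\Theta_\alpha(P\|P)=F(0),\qquad R^\Theta_\alpha(Q_{u,t}\|P)=F(t)\ge F(0)+2\varepsilon. \tag{6}
$$

**Step 3: The bias is hard to detect.** Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the samples, and of any random seed, when $Q=P$ and $Q=Q_{u,t}$ respectively. Their likelihood ratio is
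$$
W_u=\frac{d\mathbb P_u}{d\mathbb P_0}=\prod_{i=1}^n(1+tX_{i,u}).
$$
Under $\mathbb P_0$, the coordinates $X_{i,u}$ are independent fair signs. The $W_u$ are therefore independent, with mean $1$ and second moment $(1+t^2)^n\le e^{d/2}$. Their average $W=|\Theta|^{-1}\sum_uW_u$ has mean $1$ and
$$
\operatorname{Var}_0(W)\le\frac{(1+t^2)^n}{|\Theta|}\le\frac{e^{d/2}}{2^d}\le1. \tag{7}
$$

Given $S$, let $\rho$ be the left side of (3), and let $A$ be the event $|S-F(0)|<\varepsilon$. By (6), the error of $S$ is at least $\varepsilon$ on $A^c$ when $Q=P$, and on $A$ when $Q=Q_{u,t}$. Therefore
$$
2\rho\ \ge\ \mathbb P_0(A^c)+\frac1{|\Theta|}\sum_{u\in\Theta}\mathbb P_u(A)
\ =\ 1+\mathbb E_0\big[(W-1)\mathbf 1_A\big]
\ \ge\ 1-\tfrac12\,\mathbb E_0|W-1|
\ \ge\ \tfrac12 .
$$
The second inequality holds because $W-1$ has mean zero. The last follows from Cauchy–Schwarz and (7). This proves (3).

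Finally, applying (3) to $S=\max_\theta\widetilde V(\theta)$ and using (1) gives (4). $\qquad\blacksquare$

**Remark A.2 (Positive audit values).** The class above contains no constant critic, so $R_\alpha^\Theta$ can be negative. The lower bound does not depend on this. Keep the distributions $Q_{u,t}$, use $Q_{u,0}$ as the null, and replace $P$ by the product measure whose coordinates have mean $-\tanh1$. This shifts $F$ by a constant and leaves every $W_u$ unchanged, so the same proof applies. Now
$$
F(0)=\frac{\log\cosh(\alpha-1)}{\alpha(\alpha-1)}+\frac{\log\cosh1}{\alpha},
$$
so for $\alpha>1$ every pair in the family has $R_\alpha^\Theta>0$.
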